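\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[nohead,margin=1.0in]{geometry}
\usepackage{url}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\supp}{\mathrm{supp}}

\title{A monotonicity argument for the approximation training of invertible residual networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An invertible residual network (iResNet) that has been fitted to a linear forward operator can be inverted to regularize the associated inverse problem. Arndt, Dittmer, Heilenk\"otter, Iske, Kluth and Nickel \cite{source} determined the outcome of this training for diagonal networks: the optimal residual function is affine and depends on the prior only through its mean. Their proof solves the affine problem by Lagrange multipliers and then reduces the general problem to it. We prove the full theorem, including both uniqueness assertions, by expanding one square whose mixed term is nonnegative by monotonicity. The same computation covers non-diagonal networks if the prior has independent components. For dependent components, an example shows that the first two moments of the prior do not determine the solution, contrary to a conjecture in \cite{source}.
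\end{abstract}

\section{Introduction}
\label{sec:intro}

Solving an ill-posed inverse problem requires a reconstruction map that does not amplify noise too much. When this map is learned, stability can be built into the architecture. An iResNet \cite{behrmann} has the form $\Id-f$ with $\Lip(f)\le L<1$, and its inverse has Lipschitz constant at most $1/(1-L)$. In the \textit{approximation training} of \cite{regtheory}, one fits $\Id-f$ to the forward operator and afterwards reconstructs with the inverse network.

It is natural to ask how much such a network learns about the distribution of its training data. The main theorem of \cite{source}, Theorem~3.1 there, answers this for networks that act separately on the eigenvectors of the operator. In each component, the best of all $L$-Lipschitz residual functions is an explicit affine function $f^*$, and the mean is the only feature of the prior that enters it.

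The purpose of this note is a direct proof of that theorem. It rests on two observations. The error of $f^*$ is a nonnegative multiple of the centered variable $x-\mu_X$. If this multiple is not zero, then $f^*$ has the largest admissible slope, so $f^*-f$ is nondecreasing for every competitor $f$. The error of $f^*$ and the difference $f^*-f$ therefore have a nonnegative inner product, and optimality and uniqueness follow together.

Section~\ref{sec:setting} fixes the notation and the training problem. Section~\ref{sec:approx} contains the theorem and its proof, followed by a comparison with the original argument. Section~\ref{sec:general} is a supplement on non-diagonal networks, and Section~\ref{sec:discussion} concludes.

\subsection*{Related literature}

The regularization theory of iResNets was developed in \cite{regtheory} and extended to nonlinear operators and deeper networks in \cite{imaging}, where the theorem above serves as a reason to prefer a different loss. The only earlier proof of the theorem that we know is the one in \cite{source}. All our references to that paper concern its arXiv version of July 2023. The statement and the formula for $f^*$ are due to its authors. They also expand a square and use the Lipschitz bound to find the sign of a mixed term \cite[(3.20), (3.21)]{source}, although for a different comparison function.

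The remaining ingredients are classical. The inequality $\mathrm{Cov}(x,h(x))\ge0$ for nondecreasing $h$ is a case of Chebyshev's inequality for monotone functions \cite{chebyshev}, and subtracting the value of $h$ at the mean is a standard way to see it. Certifying a best approximation by the sign of a mixed term is the usual criterion for projections onto convex sets \cite[Chapter~3]{bauschke}. Our contribution is to combine these ideas in the present problem. The proofs below invoke no result from the works cited.

\section{Problem setting and basic properties}
\label{sec:setting}

Let $X=\R^n$ carry the Euclidean norm, and let $A\colon X\to X$ be linear, self-adjoint and positive semidefinite with $\|A\|=1$. Choose an orthonormal basis with $Av_j=\sigma_j^2v_j$, $\sigma_j^2\in[0,1]$, and write $x_j=\langle x,v_j\rangle$. We fix $L\in[0,1)$ and impose the same condition on the prior as \cite{source}.

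\begin{assumption}\label{ass:prior}
The prior has a probability density $p_X$ with finite second moment. We write $\E$ for the expectation over $x\sim p_X$ and set $\mu_X=\E(x)$.
\end{assumption}

With infinitely many samples, approximation training is the problem
\begin{equation}\label{eq:general}
    \min_{f\colon X\to X,\ \Lip(f)\le L} G(f),
    \qquad G(f)=\E\big(\|(\Id-A)x-f(x)\|^2\big).
\end{equation}
We omit the measurement noise, because independent, centered noise of finite variance only adds a constant to $G$. For diagonal residual functions $f(x)=\sum_j f_j(x_j)v_j$, the problem splits into one scalar problem per eigenvector. Dropping the index $j$, so that $p_X$ is a density on $\R$ and $\sigma^2\in[0,1]$, it reads
\begin{equation}\label{eq:scalar}
    \min_{f\in\mathcal F}F(f),\qquad
    F(f)=\E\big(|(1-\sigma^2)x-f(x)|^2\big),\qquad
    \mathcal F=\{f\colon\R\to\R \mid \Lip(f)\le L\}.
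\end{equation}
This is problem (3.7) of \cite{source}.

Lipschitz functions grow at most linearly, so all expectations below are finite by Assumption~\ref{ass:prior}. As usual, $\supp(p_X)$ consists of the points all of whose neighborhoods have positive probability. A continuous function $h$ with $\E(\|h(x)\|^2)=0$ vanishes at every such point, since otherwise $\|h\|^2$ would be bounded away from zero on a set of positive probability.

\section{Approximation training}
\label{sec:approx}

We can now prove \cite[Theorem~3.1]{source}.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:prior}, problem \eqref{eq:scalar} is solved by
\begin{equation}\label{eq:fstar}
    f^*(x)=
    \begin{cases}
        (1-\sigma^2)x & \text{if } 1-\sigma^2\le L,\\
        Lx+(1-\sigma^2-L)\mu_X & \text{if } 1-\sigma^2>L.
    \end{cases}
\end{equation}
Every solution agrees with $f^*$ on $\supp(p_X)$. If $1-\sigma^2>L$, every solution agrees with $f^*$ on the convex hull of $\supp(p_X)$.
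\end{theorem}

\begin{proof}
Put $c=\max\{0,1-\sigma^2-L\}$. By \eqref{eq:fstar}, we have $f^*\in\mathcal F$ and $(1-\sigma^2)x-f^*(x)=c(x-\mu_X)$. Let $f\in\mathcal F$ and $h=f^*-f$. If $c>0$, then $h$ is nondecreasing, because $f^*$ has slope $L$ and $\Lip(f)\le L$. Expanding the square and using $\E(x-\mu_X)=0$ gives
\begin{equation}\label{eq:identity}
    F(f)=\E\big(|c(x-\mu_X)+h(x)|^2\big)
    =F(f^*)+\E\big(h(x)^2\big)+2c\,\E\big((x-\mu_X)(h(x)-h(\mu_X))\big).
\end{equation}
The last term is nonnegative, since either $c=0$ or $h$ is nondecreasing. Hence $f^*$ is a solution. If $f$ is a solution too, then $\E(h(x)^2)=0$, so $h$ vanishes on $\supp(p_X)$. For $c>0$, the monotone function $h$ also vanishes between any two of its zeros, and thus on the convex hull of $\supp(p_X)$.
\end{proof}

The next remark explains which steps of the earlier proof have disappeared, and why.

\begin{remark}[Comparison with the original proof]\label{rem:comparison}
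For $1-\sigma^2>L$, the argument in \cite{source} has three stages.
\begin{enumerate}
    \item[(1)] The problem is solved over affine functions. A minimizer is shown to exist and is computed from the Karush--Kuhn--Tucker conditions \cite[Lemma~3.1]{source}.
    \item[(2)] A general competitor is shown to meet the line $x\mapsto(1-\sigma^2)x$ at some point $x_0$. It is compared pointwise with the line of slope $L$ through that intersection, to which (1) applies.
    \item[(3)] Equality in this comparison is analyzed separately to obtain uniqueness.
\end{enumerate}
A pointwise comparison has to be anchored at $x_0$, where the competitor makes no error. The resulting line depends on the competitor, so a second optimization is unavoidable. In \eqref{eq:identity}, we compare only in expectation. There, the constant $h(\mu_X)$ can be subtracted at no cost, and $f^*$ itself serves as the comparison function for every competitor. This removes the affine problem, the existence argument, the multipliers and the intersection point. Uniqueness is read off from the same identity, and both cases of \eqref{eq:fstar} are treated at once.
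\end{remark}

\begin{remark}
Identity \eqref{eq:identity} also applies to inexact training. It gives
\begin{equation}\label{eq:stability}
    \E\big(|f(x)-f^*(x)|^2\big)\le F(f)-F(f^*)\qquad\text{for all } f\in\mathcal F.
\end{equation}
Moreover, the proof does not use the density. It holds for any probability measure with finite second moment, including the empirical measure of a finite noise-free training set.
\end{remark}

\section{Approximation training for non-diagonal architectures}
\label{sec:general}

The passage from \eqref{eq:general} to \eqref{eq:scalar} in \cite{source} rests on the assertion, made there without proof, that diagonal networks suffice when the components of $x$ are independent. Our computation proves this as well. Let $f_j^*$ be the function \eqref{eq:fstar} for the eigenvalue $\sigma_j^2$ and the mean $\mu_{X,j}=\E(x_j)$.

\begin{theorem}\label{thm:general}
Let Assumption~\ref{ass:prior} hold, and let $x_1,\dots,x_n$ be independent. Then $f^*(x)=\sum_j f_j^*(x_j)v_j$ solves \eqref{eq:general}, and every solution agrees with $f^*$ on $\supp(p_X)$.
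\end{theorem}

\begin{proof}
The linear part of $f^*$ is diagonal with entries in $[0,L]$, so $\Lip(f^*)\le L$. Given $f$ with $\Lip(f)\le L$, put $h=f^*-f$, $h_j=\langle h,v_j\rangle$ and $c_j=\max\{0,1-\sigma_j^2-L\}$. Let $x^{[j]}$ be the vector obtained from $x$ by replacing $x_j$ with $\mu_{X,j}$. It is independent of $x_j$, so $\E\big((x_j-\mu_{X,j})h_j(x^{[j]})\big)=0$. As in \eqref{eq:identity}, it follows that
\begin{equation}
    G(f)=G(f^*)+\E\big(\|h(x)\|^2\big)
    +2\sum_{j=1}^n c_j\,\E\big((x_j-\mu_{X,j})(h_j(x)-h_j(x^{[j]}))\big).
\end{equation}
If $c_j>0$, then $f_j^*$ has slope $L$, so $h_j$ is nondecreasing in $x_j$ when the other components are fixed. Each summand is therefore nonnegative. Thus $G(f)\ge G(f^*)+\E(\|h(x)\|^2)$, which gives both claims.
\end{proof}

For arbitrary priors, it is conjectured in \cite[after (3.27), and Section~6]{source} that the solution of \eqref{eq:general} involves no moments beyond the second. The following example disproves this. It also shows that uncorrelated components are not enough in Theorem~\ref{thm:general}.

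\begin{lemma}\label{lem:example}
Let $X=\R^2$ and $A=\mathrm{diag}(\sigma^2,1)$ with $0<L<1-\sigma^2$. Put $u(s)=|s|-\frac12$, and define two densities on $Q=[-1,1]^2$, extended by zero, by
\begin{equation}
    p_0(x)=\tfrac14,\qquad p_1(x)=\tfrac14\big(1+x_1u(x_2)\big).
\end{equation}
They have the same support, marginals, mean and covariance matrix. However, none of the solutions of \eqref{eq:general} for the prior $p_0$ is a solution for the prior $p_1$.
\end{lemma}

\begin{proof}
We have $p_1\ge\frac18$ on $Q$. Since $s$ and $u(s)$ integrate to zero over $[-1,1]$, both marginals of $p_1$ are uniform. Since $su(s)$ is odd, $\E(x_1x_2)=0$ under both densities. This proves the first claim.

By Theorem~\ref{thm:general}, $f^*(x)=(Lx_1,0)$ is a solution for $p_0$, and all other solutions agree with it on $Q$. It remains to show that $f^*$ is not optimal for $p_1$. For $t\in\R$, let
\begin{equation}
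    g_t(x)=\big(Lx_1\cos t+Lu(x_2)\sin t,\ 0\big).
\end{equation}
Then $g_0=f^*$, and $\Lip(g_t)\le L$ by $\Lip(u)=1$ and the Cauchy--Schwarz inequality. Under $p_1$, we have $\E(x_1^2)=\frac13$, $\E(u(x_2)^2)=\frac1{12}$ and $\E(x_1u(x_2))=\frac13\cdot\frac1{12}$. With $a=1-\sigma^2$, this yields
\begin{equation}
    G(g_t)=\frac{(a-L\cos t)^2}{3}-\frac{(a-L\cos t)L\sin t}{18}+\frac{L^2\sin^2t}{12}.
\end{equation}
The derivative at $t=0$ is $-(a-L)L/18<0$. Hence $G(g_t)<G(f^*)$ for small $t>0$.
\end{proof}

\section{Discussion and outlook}
\label{sec:discussion}

Identity \eqref{eq:identity} accounts for both parameters of the solution found in \cite{source}. When $1-\sigma^2>L$, the slope $L$ makes $f^*-f$ monotone for every admissible $f$, and the intercept makes the error of $f^*$ centered. These two properties are all that the proof requires. For independent components, they can be used one coordinate at a time, so a non-diagonal network gains nothing over a diagonal one.

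For dependent components, Lemma~\ref{lem:example} shows that a network can lower the loss by spending part of its Lipschitz bound on a nonlinear prediction of one component from another. Approximation training can then respond to features of the prior that its mean and covariance do not capture. We leave open the description of the solutions of \eqref{eq:general} for such priors.

\end{document}
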